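\documentclass{elsarticle}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}{Algorithm}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Almost sure decay rates of the randomized extended Kaczmarz method for small singular values or small steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With relaxation parameter $\omega$, the mean error of the randomized extended Kaczmarz (REK) method decays along the $j$th right singular vector at a rate close to $\omega\sigma_j^2/\|A\|_F^2$. We give conditions under which these numbers also govern a single run. Let $A$ be any nonzero matrix, and let $\omega\in(0,2)$ be bounded away from $2$ and different from $1$. Then the $j$th almost sure decay rate of the row iteration is $\omega\sigma_j^2/\|A\|_F^2$ up to a relative error $\delta$, provided that $\omega$, or $\sigma_j^2$ divided by the smallest nonzero squared row norm, is below a threshold. The threshold depends polynomially on $\delta$ and on the number of singular values in $(0,\sqrt2\sigma_j]$, polylogarithmically on the smallest sampling probability, and doubly logarithmically on $|1-\omega|$. No irreducibility or genericity is assumed. A corresponding result holds for $\omega=1$ if no two rows are orthogonal, and can fail otherwise. Under such conditions on both rows and columns, with an isolated smallest nonzero singular value and a nondegenerate start, the REK error is almost surely nearly parallel to its singular vector in all but a small fraction of the iterations. The main tool is a non-concentration inequality, with polynomial constants, for lazy random products of finitely many invertible matrices.
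\end{abstract}
\end{frontmatter}

\section{Introduction}
The Kaczmarz method \cite{Kac} treats a linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,
\end{equation}
by enforcing one equation at a time. For consistent systems, Strohmer and Vershynin \cite{SV} showed that the randomized Kaczmarz (RK) method converges linearly in mean square. For inconsistent systems RK stalls \cite{Nee}. The randomized extended Kaczmarz (REK) method of Zouzias and Freris \cite{ZF} adds a column iteration and converges to $x_\star=A^\dagger b$. Its error bound was sharpened by Du \cite{Du}.

Both methods tend to be fast at first and slow later. Jiao, Jin and Lu \cite{JJL} related this to the singular values of $A$. Steinerberger \cite{Ste} computed the mean RK error along each right singular vector, and Zhang and Li \cite{ZL} did so for REK. The last two papers conclude that each singular value sets its own decay rate, and that the error ends up along the singular vector of the smallest one. These conclusions concern a single run, whereas the identities concern expectations. Later work treats noisy systems \cite{BBDLM,GW}, last iterates \cite{DD} and concentration \cite{ACHLR}. Chen and Powell \cite{CP} bounded the error of a run from above almost surely. Agaskar, Wang and Lu \cite{AWL} distinguished the typical rate from the mean square rate and approximated the former by the replica method.

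The difficult direction is to bound the error of a run from below. A rare sequence of rows may cancel the slow component exactly. The run may then remain for a long time near an almost invariant subspace on which it converges much faster. Expectations hardly notice this, but every rare sequence eventually occurs. The same obstacle arises in the continuity problem for Lyapunov exponents \cite{FK}, which Avila, Eskin and Viana \cite{AEV} solved qualitatively. Quantitative bounds such as \cite{DDS} assume that the noise couples the directions. We know of no earlier result that determines the almost sure rates to relative accuracy, uniformly in the matrix, for a prescribed relaxation parameter.

We prove such a result. Let $\lambda_1\le\dots\le\lambda_r$ be the nonzero eigenvalues of $A^TA/\|A\|_F^2$, and let $\gamma_1\le\dots\le\gamma_r$ be the almost sure decay rates of the row iteration with relaxation parameter $\omega\le\bar\omega<2$. Theorem \ref{thm:spec} implies that
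\[
\omega\min\Big\{1,\frac{\lambda_j}{p}\Big\}\le\frac{c\,\delta^6}{s_j^{14}\cL^3}
\quad\Longrightarrow\quad
|\gamma_j-\omega\lambda_j|\le\delta\,\omega\lambda_j .
\]
Here $0<\delta\le1$, $p$ is the smallest sampling probability, $s_j$ counts the $\lambda_i\le2\lambda_j$, and $c$ depends only on $\bar\omega$. For $\omega\ne1$ we have $\cL=\log(e/p)+\log\log(e/|1-\omega|)$, and nothing else is assumed about $A$. For $\omega=1$, $\cL$ is finite exactly when no two rows are orthogonal. Theorem \ref{thm:dir} gives a pathwise form of the claim of \cite{ZL} on the direction of the REK error. It assumes smallness for both rows and columns, a gap above $\lambda_1$, and a nondegenerate start.

Both theorems rest on Lemma \ref{lem:escape}, which limits how long a product of invertible random matrices can hide a vector from a linear functional. Its proof adapts the Lov\'asz--Simonovits argument \cite{LS} and the evolving sets of Morris and Peres \cite{MP}, with ellipsoids in place of sets.

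Section \ref{sec2} fixes the notation. Section \ref{sec3} contains the lemmas and the two theorems. Section \ref{sec4} shows by an example that $\omega=1$ is a true exception.

\section{Notations and preliminaries}\label{sec2}
We write $A^{(i)}$, $A_{(j)}$ and $\cR(A)$ for the rows, columns and range of $A$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ the semidefinite order. Zero rows and columns are never sampled, so we discard them. The nonzero singular values are listed in \emph{increasing} order, $0<\sigma_1\le\dots\le\sigma_r$, with singular vectors $Av_j=\sigma_ju_j$, and $\lambda_j=\sigma_j^2/\|A\|_F^2$.

Fix $\bar\omega\in[1,2)$ and let $0<\omega\le\bar\omega$. Positive constants $c,C$ depend only on $\bar\omega$ and may change from line to line. In a hypothesis, $c$ is sufficiently small. The \emph{mass} of a linear combination is the sum of the absolute values of its coefficients.

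\begin{alg}\label{alg1}
The REK method with relaxation. Given $x_0\in\cR(A^T)$ and $z_0\in b+\cR(A)$, for $k=1,2,\dots$:
\begin{enumerate}
\item Draw $j$ with probability $\|A_{(j)}\|^2/\|A\|_F^2$ and put
$z_k=z_{k-1}-\omega\frac{A_{(j)}^Tz_{k-1}}{\|A_{(j)}\|^2}A_{(j)}$.
\item Draw $i=i_k$ with probability $p_i=\|A^{(i)}\|^2/\|A\|_F^2$ and put
$x_k=x_{k-1}-\omega\frac{A^{(i)}x_{k-1}-b^{(i)}+z_k^{(i)}}{\|A^{(i)}\|^2}(A^{(i)})^T$.
\end{enumerate}
\end{alg}
All draws are independent. The method of \cite{Du,ZL} is the case $\omega=1$.

Let $a_i=(A^{(i)})^T/\|A^{(i)}\|$ and $M=\sum_ip_ia_ia_i^T$, acting on $\cR(A^T)$. Put
\[
z_\star=b-Ax_\star,\qquad e_k=x_k-x_\star,\qquad \zeta_k=(z_k-z_\star)/\sigma_1,\qquad y_k=\sigma_1A^\dagger\zeta_k .
\]
Then
\begin{equation}\label{err}
e_k=e_{k-1}-\omega\ip{a_{i_k}}{e_{k-1}+y_k}a_{i_k},\qquad \ip{y_k}{My_k}=\lambda_1\|\zeta_k\|^2 .
\end{equation}
Taking expectations and iterating gives the formulas of \cite{ZL}, with relaxation:
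\begin{equation}\label{mean}
\begin{aligned}
\E\ip{\zeta_k}{u_j}&=(1-\omega\lambda_j)^k\ip{\zeta_0}{u_j},\\
\E\ip{e_k}{v_j}&=(1-\omega\lambda_j)^k\big(\ip{e_0}{v_j}-k\omega\sqrt{\lambda_1\lambda_j}\,\ip{\zeta_0}{u_j}\big).
\end{aligned}
\end{equation}

The initial error $e_0$ is propagated by $(I-\omega a_{i_k}a_{i_k}^T)\cdots(I-\omega a_{i_1}a_{i_1}^T)$. By the multiplicative ergodic theorem \cite{Rue}, $-k^{-1}$ times the logarithm of the $j$th largest singular value of this product tends almost surely to a constant $\gamma_j\in[0,\infty]$. We call $\gamma_1\le\dots\le\gamma_r$ the \emph{almost sure decay rates}. Almost surely, every nonzero vector decays under the product at one of these rates, and the rate is at least $\gamma_j$ on a random subspace of codimension $j-1$. The column iteration for $\zeta_k$ is the same process for $A^T$.

Our conditions involve
\[
p=\min_ip_i,\qquad \chi=\max_i\ip{a_i}{M^{-1}a_i},\qquad
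\eta_j=\omega\min\{1,\chi\lambda_j\},\qquad s_j=\#\{i:\lambda_i\le2\lambda_j\},
\]
\[
\cL=\log\Big(\frac ep\log\frac e\kappa\Big),\qquad
\kappa=\begin{cases}|1-\omega|,&\omega\ne1,\\ \lambda_1\min_{i,l}|\ip{a_i}{a_l}|,&\omega=1.\end{cases}
\]
Note that $r\le\chi\le1/p$, because $\sum_ip_i\ip{a_i}{M^{-1}a_i}=r$ and $p_ia_ia_i^T\preceq M$. Also $\chi\lambda_1\le1$.

We use one concentration inequality \cite[Theorem 3.4]{Pin}. If $d_l$ are martingale differences in a Euclidean space with $\|d_l\|\le a$ and $\sum_l\E_{l-1}\|d_l\|^2\le V$ almost surely, then
\begin{equation}\label{pin}
\Prob\Big(\Big\|\sum_ld_l\Big\|\ge\alpha\Big)\le2\exp\Big(-\frac{\alpha^2}{2V+2a\alpha/3}\Big).
\end{equation}

\section{Convergence analysis}\label{sec3}
Lemmas \ref{lem:ch}--\ref{lem:renew} concern general $D\times D$ matrices $T_0,\dots,T_m$, drawn independently with probabilities $q_i\ge q>0$. We write $X_{j,k}=T_{i_k}\cdots T_{i_{j+1}}$ and $X_k=X_{0,k}$. For a word $w$ in the indices, $T_w$ is the corresponding product and $|w|$ its length. We begin with two consequences of the Cayley--Hamilton theorem.

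\begin{lem}\label{lem:ch}
(i) Let $\cK$ be a linear map on a space of dimension at most $d$, with spectral radius at most $\rho\in[1/2,1]$. For a vector $y$ and a linear functional $f$, the numbers $f_j=f(\cK^jy)$ satisfy
\[
|f_j|\le(4j+4)^d\rho^j\max_{l<d}|f_l| .
\]
(ii) Let $T$ be a $D\times D$ matrix with $\|T\|\le1$ and $\|T^{-1}\|\le1/\kappa$. If $T$ is bounded by $K_1\ge1$ for a seminorm on an invariant subspace, then $T^{-1}$ is bounded by $(2K_1/\kappa)^D$ for that seminorm.
\end{lem}
\begin{pf}
(i) We have $\sum_jf_jz^j=U(z)\prod_{i=1}^d(1-\mu_iz)^{-1}$ with $|\mu_i|\le\rho$. Here $U$ is a polynomial of degree less than $d$ whose coefficients are at most $2^d\max_{l<d}|f_l|$ in modulus. The coefficient of $z^j$ in the product is at most $(j+1)^d\rho^j$ in modulus, and $\sum_{l<d}\rho^{-l}\le2^d$.

(ii) The matrix $(\det T)T^{-1}$ is a combination of $I,T,\dots,T^{D-1}$ of mass at most $2^D$, and $|\det T|\ge\kappa^D$. \qed
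\end{pf}

The next lemma is the main tool. It makes no irreducibility assumption.

\begin{lem}\label{lem:escape}
Suppose that $T_0=I$, $\|T_i\|\le1$ and $\|T_i^{-1}\|\le1/\kappa$. There are $k_0,\Lambda\le(2Dq^{-1}\log(e/\kappa))^C$ such that, for all vectors $\xi$ and $\phi$,
\[
\Prob\Big(|\ip{\xi}{X_{k_0}\phi}|\ge e^{-\Lambda}\max_{|w|\le2D^2}|\ip{\xi}{T_w\phi}|\Big)\ge\frac1{8D}.
\]
\end{lem}
\begin{pf}
\emph{Step 1: an adapted inner product.} Let $\phi\ne0$, $L=2D^2$, $\cK(Y)=\sum_iq_iT_iYT_i^T$ and $G=\sum_{j=0}^L\cK^j(\phi\phi^T)$. Lemma \ref{lem:ch}(i) with $\rho=1$ gives $\cK^{L+1}(\phi\phi^T)\preceq(4L+8)^{D^2}G$. Hence
\[
T_iGT_i^T\preceq K_1^2G,\qquad K_1^2=q^{-1}\big(1+(4L+8)^{D^2}\big).
\]
So $\cR(G)$ is invariant. For the rest of the proof we work on $\cR(G)$, and take norms and transposes for the inner product $y^TG^\dagger y'$. Then $\|\phi\|\le1$, and $\|T_i^{\pm1}\|\le K:=(2K_1/\kappa)^D$ by Lemma \ref{lem:ch}(ii). Every linear functional $f$ satisfies $\|f\|^2=\sum_{j=0}^L\E f(X_j\phi)^2$, so
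\begin{equation}\label{cyc}
(L+1)^{-1/2}\|f\|\le\max_{|w|\le L}|f(T_w\phi)|\le K^L\|f\| .
\end{equation}
Set
\[
k_0=\lceil2^{14}D^7/q\rceil,\qquad R=(2K)^{k_0+L},\qquad h=8\log R,\qquad \Lambda=8D^2h .
\]
Since $K^L\le e^{\Lambda/2}$, it suffices to prove that
\begin{equation}\label{goal}
\Prob\big(|f(X_{k_0}\phi)|\le e^{-\Lambda/2}\big)\le1-\frac1{8D}\qquad\text{when }\|f\|=1 .
\end{equation}

\emph{Step 2: thin, almost invariant ellipsoids miss the orbit.} Call $Q\succ0$ \emph{stable} if $e^{-h}Q\preceq T_i^TQT_i\preceq e^hQ$ for all $i$. The same bounds then hold with $T_i^{-1}$ in place of $T_i$. We claim that if $Q$ is stable and $\log\det Q\ge\Lambda/2$, then
\begin{equation}\label{miss}
\ip{T_w\phi}{QT_w\phi}>R^2\qquad\text{for all }|w|\le k_0 .
\end{equation}
The largest eigenvalue of $Q$ is at least $e^{4Dh}$. Therefore, for some $t\in\{0,2h,\dots,2(D-1)h\}$, no eigenvalue lies in $(e^t,e^{t+2h})$. Let $\Pi\ne0$ be the spectral projection for the eigenvalues that are at least $e^{t+2h}$. Stability gives $\|\Pi T_i^{\pm1}(I-\Pi)\|\le e^{-h/2}$, and so
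\[
\|\Pi T_i^{\pm1}y\|\le K\|\Pi y\|+e^{-h/2}\|y\| .
\]
If (\ref{miss}) fails for $w$, then $\|\Pi T_w\phi\|\le Re^{-h/2}$. Let $|w'|\le L$. We can pass from $T_w\phi$ back to $\phi$ and on to $T_{w'}\phi$ with at most $k_0+L$ factors $T_i^{\pm1}$, through vectors of norm at most $R$. Thus
\[
\|\Pi T_{w'}\phi\|\le R^2e^{-h/2}=R^{-2}<(L+1)^{-1/2}.
\]
This contradicts (\ref{cyc}) for the functional given by a unit vector in the range of $\Pi$.

\emph{Step 3: an evolving ellipsoid.} Identify $f$ with a unit vector and put $Q_0=I+(e^\Lambda-1)ff^T$. We define a random sequence $Q_j$, stopped at the first time $\tau$ at which $Q_\tau$ is stable or $\tau=k_0$. For $j<\tau$ and $Q=Q_j$, take an index $i\ne0$ that violates stability, and put
\[
Q'=T_i^TQT_i,\qquad Q^+=\tfrac12(Q+Q'),\qquad Q^-=2(Q^{-1}+Q'^{-1})^{-1}.
\]
Let $Q_{j+1}$ be $Q^+$ or $Q^-$ with probability $q$ each. Otherwise let it be $T_l^TQT_l$, with probability $q_l-q$ for $l\in\{0,i\}$ and $q_l$ for the other $l$.

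Write $Q[y]=\ip{y}{Qy}$. Since $Q^-\preceq2Q$ and $Q^-\preceq2Q'$, for every $a>0$ we have
\[
\mathbf 1_{Q[y]\le a}+\mathbf 1_{Q'[y]\le a}\le\mathbf 1_{Q^+[y]\le2a}+\mathbf 1_{Q^-[y]\le2a}.
\]
Define the functions $F_j(Q)=\Prob(Q[X_{k_0-j}\phi]\le2^{j+1}K^{2k_0})$. Conditioning on the last factor of $X_{k_0-j}$ and using this inequality shows that $F_j(Q_j)$ is a submartingale up to time $\tau$. The probability in (\ref{goal}) is at most $F_0(Q_0)\le\E F_\tau(Q_\tau)$. By (\ref{miss}), $F_\tau(Q_\tau)=0$ if $\tau<k_0$ and $\log\det Q_\tau\ge\Lambda/2$. It remains to show that this event has probability at least $1/(8D)$.

Diagonalizing $Q$ and $Q'$ simultaneously gives
\[
\det Q^+\det Q^-=\det Q\det Q',\qquad \frac{\det Q^+}{\det Q^-}\ge\cosh^2(h/2)\ge e^{h/2}.
\]
Before $\tau$, the increments of $\log\det Q_j$ therefore have conditional mean at most $2D\log K$ in modulus and conditional variance at least $qh^2/8$. Subtract the conditional means to obtain a martingale $W_j$ with $W_0=\Lambda$. We have $2Dk_0\log K\le\Lambda/16$ and $K^{-2j}I\preceq Q_j\preceq K^{2j}e^\Lambda I$. Hence
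\[
|W_j-\log\det Q_j|\le\Lambda/16,\qquad -\Lambda/8\le W_j\le(D+\tfrac18)\Lambda .
\]
Optional stopping gives $\frac18qh^2\,\E\tau\le(2D\Lambda)^2$. Thus $\E\tau\le2^{11}D^6/q$ and $\Prob(\tau=k_0)\le1/(8D)$. It also gives
\[
\Lambda=\E W_\tau\le\tfrac9{16}\Lambda+\tfrac98D\Lambda\,\Prob(\log\det Q_\tau\ge\Lambda/2),
\]
so the last probability is at least $1/(4D)$. This proves (\ref{goal}). \qed
\end{pf}

From now on $T_i=I-\omega H_i$ with $H_i$ symmetric. With $\bar H=\sum_iq_iH_i$, we assume for some $S,\beta>0$ that
\begin{equation}\label{H1}
0\preceq H_i\preceq I,\qquad \bar H\succeq SI,\qquad \omega SH_i\preceq\beta\bar H .
\end{equation}
Averaging the last inequality gives $\omega S\le\beta$. The upper bound on the products uses a quadratic form built from $\bar H^{-1}$, a familiar device for least squares; see for example \cite{BBG}.

\begin{lem}\label{lem:ms}
Assume (\ref{H1}) and let $\beta'=\beta/(2-\omega)$. The map $Y\mapsto\sum_iq_iT_iYT_i$ on symmetric matrices has spectral radius at most $\exp(-2\omega S/(1+\beta'))$.
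\end{lem}
\begin{pf}
Let $Q=S\bar H^{-1}+\beta'I\preceq(1+\beta')I$. By (\ref{H1}), $\omega SH_i\bar H^{-1}H_i\preceq\beta H_i$ and $H_i^2\preceq H_i$. So
\[
\sum_iq_iT_iQT_i\preceq Q-2\omega SI+(-2\omega\beta'+\omega\beta+\omega^2\beta')\bar H
=Q-2\omega SI\preceq\Big(1-\frac{2\omega S}{1+\beta'}\Big)Q .
\]
The map preserves the order $\preceq$ and $Q\succ0$, which gives the claim. \qed
\end{pf}

For the lower bound we also assume, for a unit vector $v$ and some $0<\epsilon\le1$, that
\begin{equation}\label{H2}
H_0=0,\quad q_0=\tfrac12,\quad \beta\le\min\{2,\omega S/q\},\quad \bar Hv=Sv,\quad \bar H\succeq(1+\epsilon)SI\ \text{ on }v^\perp .
\end{equation}
We first show that an orbit started at $v$ keeps the rate $\omega S$ for a very long time.

\begin{lem}\label{lem:cone}
Assume (\ref{H1}) and (\ref{H2}). Let $\nu\ge1$, $\beta\le c\epsilon^5\nu^{-3}$ and $k\ge1/(\omega S)$. With probability at least $1-6ke^{-\nu}$, the numbers $t_j=\ip{v}{X_jv}$, $j\le k$, are positive and
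\begin{equation}\label{cone}
\big|\log(t_j/t_i)+\omega S(j-i)\big|\le1+\tfrac\epsilon2\,\omega S(j-i)\qquad(0\le i\le j\le k).
\end{equation}
\end{lem}
\begin{pf}
Let $\ell=\lceil1/(\omega S)\rceil$ and $B=I-\omega\bar H\succeq0$. Let $\alpha=c_1\epsilon$, where $c_1$ is small and $c$ is small compared with $c_1^5$. Fix a unit vector $\phi$ and put
\[
\phi_j=X_j\phi,\qquad Z_j=\omega\ip{\phi_{j-1}}{H_{i_j}\phi_{j-1}},\qquad \bar Z_j=\omega\ip{\phi_{j-1}}{\bar H\phi_{j-1}} .
\]
Since $(2-\omega)Z_j\le\|\phi_{j-1}\|^2-\|\phi_j\|^2$, we have $(2-\omega)\sum_jZ_j\le1$. As $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp((2-\omega)\sum_{l\le j}(\bar Z_l/2-Z_l))$ is a supermartingale. So, except with probability $e^{-\nu}$,
\begin{equation}\label{energy}
\sum_{j\le\ell}\bar Z_j\le C_1\nu,\qquad C_1=4/(2-\bar\omega).
\end{equation}

Let $K=C_1\nu/\alpha^3$, and let $\Pi$ be the spectral projection of $\bar H$ for $[0,KS]$. By (\ref{H1}),
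\[
\|\omega\Pi H_iy\|^2\le\omega^2\|\Pi H_i\Pi\|\ip{y}{H_iy}\le K\beta\,\omega\ip{y}{H_iy}.
\]
For fixed $j$, the sum
\[
\Pi(\phi_j-B^j\phi)=\sum_{l\le j}\omega B^{j-l}\Pi(\bar H-H_{i_l})\phi_{l-1}
\]
therefore has martingale increments of norm at most $3\sqrt{K\beta}$, with conditional second moments at most $K\beta\bar Z_l$. Stop it before the predictable sum $\sum\bar Z_l$ exceeds $C_1\nu$, and apply (\ref{pin}). The number $K\beta$ is at most a small multiple of $\alpha^2/\nu^2$. Hence, except with probability $3\ell e^{-\nu}$, we have (\ref{energy}) and
\begin{equation}\label{slow}
\|\Pi(\phi_j-B^j\phi)\|\le\alpha\qquad(j\le\ell).
\end{equation}

By (\ref{energy}), some $j$ with $\ell-\lceil\alpha\ell\rceil\le j<\ell$ has $\bar Z_{j+1}\le C_1\nu/(\alpha\ell)$, and so $\|(I-\Pi)\phi_j\|\le\alpha$. Moreover $\|B^j-B^\ell\|\le(\ell-j)/\ell\le2\alpha$. Therefore
\begin{equation}\label{norm}
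\|\phi_\ell\|\le\|\phi_j\|\le\|B^\ell\phi\|+4\alpha .
\end{equation}

Now suppose that $\phi$ lies in the cone $\{y:\|y\|\le\sqrt2\ip{v}{y}\}$. We have $(1-\omega S)^\ell\ge1/4$, and the gap in (\ref{H2}) gives
\[
\|B^\ell\phi\|\le\sqrt{1+e^{-2\epsilon}}\,\ip{v}{B^\ell\phi}\le\sqrt2(1-\epsilon/5)\ip{v}{B^\ell\phi}.
\]
By (\ref{slow}) and (\ref{norm}), $\phi_\ell$ lies in the cone again, and
\[
\Big|\log\frac{\ip{v}{\phi_j}}{\ip{v}{\phi}}+\omega Sj\Big|\le C\alpha\qquad(j\le\ell).
\]
Apply this conditionally to $\lceil k/\ell\rceil$ consecutive blocks, starting from $v$. The steps from $i$ to $j$ meet at most $2+\omega S(j-i)$ blocks, which gives (\ref{cone}). \qed
\end{pf}

The exceptional event of Lemma \ref{lem:cone} may occur sooner or later, so we need the run to recover from it. Put
\[
N_0(\phi)=\max_{|w|\le D^2}|\ip{v}{T_w\phi}| .
\]
Let $N$ be a seminorm with $N_0\le N\le\|\cdot\|$, and let $\Omega\subset\{N>0\}$ be invariant under all $T_i$. Let $P\ge\max\{10,D,1/q\}$. We say that \emph{recovery holds on $\Omega$ with constant $P$} if, for some $k_0\le P$ and all $\phi\in\Omega$, all $i$ and all $\xi$,
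\begin{gather}
N(T_i\phi)\ge e^{-P}N(\phi),\label{R1}\\
\Prob\big(|\ip{\xi}{X_{k_0}\phi}|\ge e^{-P}|\ip{\xi}{v}|N(\phi)\big)\ge1/P .\label{R2}
\end{gather}

\begin{lem}\label{lem:renew}
Assume (\ref{H1}), (\ref{H2}) and recovery on $\Omega$ with constant $P$. If $\beta\log^3(P/\beta)\le c\epsilon^5$, then for every $\phi\in\Omega$, almost surely,
\[
\liminf_{j\to\infty}\frac1j\log\|X_j\phi\|\ge-(1+\epsilon)\omega S .
\]
\end{lem}
\begin{pf}
Let $\rho=e^{-(1+\epsilon/2)\omega S}$ and $k=\lceil(P/(\epsilon\omega S))^{C_2}\rceil$, with $C_2$ large. Since $\omega S\ge\beta/P$ and $\epsilon\ge\beta$, we have $\log k\le C\log(P/\beta)$. Fix $\phi\in\Omega$ and put $\phi_j=X_j\phi$ and $\tau_j=\ip{v}{X_{j,k}v}$. We estimate $\ip{v}{\phi_k}$ from both sides.

The $T_i$ are symmetric, so $(\tau_{k-j})_j$ has the law of $(t_j)_j$. Apply Lemma \ref{lem:cone} with $\nu=\log(24kP)$. Except with probability $1/(4P)$, all $\tau_j$ are positive and
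\begin{equation}\label{E1}
\tau_l\le e\rho^{j-l}\tau_j\quad(j\le l\le k),\qquad \tau_{k_0}\ge e^{-1}\rho^j\tau_j\quad(j\le k).
\end{equation}
The vector $\xi=X_{k_0,k}^Tv$ is independent of $X_{k_0}$. By (\ref{R2}), with probability at least $1/P$,
\begin{equation}\label{E2}
|\ip{v}{\phi_k}|\ge e^{-P}|\tau_{k_0}|N(\phi).
\end{equation}

For the upper bound let $\Pi=I-vv^T$. Inserting $I=vv^T+\Pi$ successively from time $j$ onward gives
\[
\ip{v}{\phi_k}=\sum_{l=j}^k\tau_lg_{j,l},\qquad
g_{j,l}=\ip{v}{(T_{i_l}\Pi)\cdots(T_{i_{j+1}}\Pi)\phi_j}.
\]
For $l-j\le D^2$, expanding the factors $\Pi$ gives $|g_{j,l}|\le2^{D^2}N_0(\phi_j)$. The compressions of the $H_i$ to $v^\perp$ satisfy (\ref{H1}) with $(1+\epsilon)S$ and $2\beta$. By Lemma \ref{lem:ms}, their second moment map has spectral radius at most $\rho^2$. For $l>j$, the conditional moment $\E_jg_{j,l}^2$ is a fixed linear functional of the $(l-j-1)$th iterate of this map at $\Pi\phi_j\phi_j^T\Pi$. Lemma \ref{lem:ch}(i) yields
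\[
\E_j\,g_{j,l}^2\le2(16k)^{D^2}\rho^{2(l-j)}N(\phi_j)^2 .
\]
Let $W^2=8P(k+1)^2(16k)^{D^2}$. By Markov's inequality, except with probability $1/(4P)$, we have $|g_{j,l}|\le W\rho^{l-j}N(\phi_j)$ for all $j\le l\le k$. With (\ref{E1}), this gives
\begin{equation}\label{E3}
|\ip{v}{\phi_k}|\le e(k+1)W\tau_jN(\phi_j)\qquad(j\le k).
\end{equation}

Combine (\ref{E1}), (\ref{E2}) and (\ref{E3}). With probability at least $1/(2P)$,
\begin{equation}\label{nodip}
N(\phi_j)\ge e^{-\Lambda'}\rho^jN(\phi)\quad\text{for all }j\le k,\qquad \Lambda'=CP^2\log k .
\end{equation}
This holds uniformly in $\phi\in\Omega$, and a violation at time $j$ is determined by the first $j$ steps.

Now divide the infinite run into cycles. A cycle ends at the first violation of (\ref{nodip}), measured from its own starting vector, or after $k$ steps. By (\ref{R1}), a cycle of length $j$ multiplies $N$ by at least $e^{-P-\Lambda'}\rho^j$. Given the past, it has length $k$ with probability at least $1/(2P)$. By the strong law for bounded martingale differences, the first $J$ cycles almost surely take at least $(1-o(1))Jk/(2P)$ steps. Since $N\le\|\cdot\|$, and $\|\phi_j\|$ is nonincreasing, the lower limit in the lemma is at least
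\[
-(1+\epsilon/2)\omega S-2P(P+\Lambda')/k\ \ge\ -(1+\epsilon)\omega S
\]
when $C_2$ is large enough. \qed
\end{pf}

We return to the matrix $A$. Put
\[
S_t=\sum_{j\le t}\lambda_j,\qquad \Gamma_t=\sum_{j\le t}\gamma_j,\qquad \beta_t=\omega\min\{1,\chi S_t\},\qquad \lambda_{r+1}=\infty .
\]
Call $\phi\in\cR(A^T)$ \emph{nondegenerate for $A$} if $\ip{\phi}{v_1}\ne0$ and, in case $\omega=1$, $\phi$ is not parallel to any $a_i$.

\begin{lem}\label{lem:wedge}
Let $1\le t\le r$.

(i) We have $\Gamma_t\ge(1-C\beta_t)\omega S_t$.

(ii) Suppose that $\kappa>0$, that $t<r$ if $\omega=1$, and that for some $0<\epsilon\le1$,
\[
\lambda_{t+1}-\lambda_t\ge\epsilon S_t,\qquad \beta_t\big(t\cL+\log(2/\beta_t)\big)^3\le c\epsilon^5 .
\]
Then $\Gamma_t\le(1+\epsilon)\omega S_t$. If $t=1$, every nondegenerate vector almost surely decays at rate at most $(1+\epsilon)\omega\lambda_1$ under the row products.
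\end{lem}
\begin{pf}
We work on the $t$th exterior power of $\cR(A^T)$, of dimension $D\le r^t\le p^{-t}$. An operator $Y$ on $\cR(A^T)$ induces
\[
\widehat Y(y_1\wedge\dots\wedge y_t)=\sum_ly_1\wedge\dots\wedge Yy_l\wedge\dots\wedge y_t .
\]
The map $Y\mapsto\widehat Y$ is linear and preserves commutators and the order $\preceq$. The operator $H_i=\widehat{a_ia_i^T}$ is an orthogonal projection, and the exterior power of $I-\omega a_ia_i^T$ is $T_i=I-\omega H_i$. The norms of the random products of the $T_i$ decay at rate $\Gamma_t$.

The wedge products $v_F$ of the $v_j$ with $j\in F$, $|F|=t$, are eigenvectors of $\widehat M$, with eigenvalues $\sum_{j\in F}\lambda_j$. The smallest is $S_t$, attained at $v=v_{\{1,\dots,t\}}$, and the next is $S_t+\lambda_{t+1}-\lambda_t$. Since $H_i\preceq\chi\widehat M$ and $H_i\preceq I\preceq\widehat M/S_t$, (\ref{H1}) holds with $S_t$ and $\beta_t$. Lemma \ref{lem:ms}, Markov's inequality and the Borel--Cantelli lemma give (i).

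For (ii), add $H_0=0$ with probability $1/2$ and put $q_i=p_i/2$. This halves all decay rates. Conditions (\ref{H1}) and (\ref{H2}) hold with $S=S_t/2$, $\beta=\beta_t$ and $q=p/2$. By Lemma \ref{lem:renew}, it suffices to establish recovery with
\begin{equation}\label{logP}
\log P\le C\big(t\cL+\log(2/\beta)\big).
\end{equation}

\emph{The case $\omega\ne1$.} Take $N=N_0$ and $\Omega=\{N_0>0\}$, which contains every $\phi$ with $\ip{v}{\phi}\ne0$. Lemma \ref{lem:ch}(i) gives
\[
\E\ip{v}{X_{D^2+1}\phi}^2\le(4D^2+8)^{D^2}N_0(\phi)^2 .
\]
Every word of length $D^2+1$ has probability at least $q^{D^2+1}$. Hence $N_0(T_i\phi)\le K_1N_0(\phi)$ with $\log K_1\le(D/q)^C$, and Lemma \ref{lem:ch}(ii) gives (\ref{R1}).

Let $B=\sum_iq_iT_i$. Then $vv^T=\prod_\mu(B-\mu I)/(1-\omega S-\mu)$, where $\mu\in[0,1]$ runs over the eigenvalues of $B$ on $v^\perp$. This is a combination of products $T_w$ with $|w|<D$, of mass at most $(2/(\epsilon\omega S))^D$. Consequently
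\[
|\ip{\xi}{v}|N_0(\phi)\le\Big(\frac2{\epsilon\omega S}\Big)^D\max_{|w|\le2D^2}|\ip{\xi}{T_w\phi}| ,
\]
and Lemma \ref{lem:escape} gives (\ref{R2}). Since $\epsilon\omega S\ge\beta^2q$, the constants satisfy (\ref{logP}).

\emph{The case $\omega=1$.} Take $N=\|\cdot\|$. Let $\Omega$ consist of the nonzero elements of the $t$th exterior powers of the hyperplanes $a_i^\perp$. It is nonempty because $t<r$. For $t=1$, a nondegenerate vector enters it at the first projection. The restriction of $I-a_la_l^T$ to $a_i^\perp$ has singular values $1,\dots,1,|\ip{a_i}{a_l}|$. So $\Omega$ is invariant and $\|T_l\phi\|\ge\kappa\|\phi\|$ on $\Omega$, which is (\ref{R1}).

With $\Pi_i=a_ia_i^T$ we have
\[
2\ip{a_i}{a_l}a_ia_l^T=[\Pi_i,\Pi_l]+[\Pi_i,[\Pi_i,\Pi_l]]+2\ip{a_i}{a_l}^2\Pi_i .
\]
Also $v_j=\lambda_j^{-1}\sum_ip_i\ip{a_i}{v_j}a_i$ is a combination of mass at most $\lambda_1^{-1/2}$. Thus every $\widehat{v_jv_{j'}^T}$ is a combination of products $T_w$ with $|w|\le3$, of mass at most $C/\kappa$.

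Choose $F$ with $|\ip{v_F}{\phi}|\ge\|\phi\|/\sqrt D$. Up to sign, $vv_F^T$ is a product of at most $2t$ operators $\widehat{v_jv_{j'}^T}$: the first $t$ project onto $v_F$, and the others exchange indices. Padding with $T_0$, we find a word of length $k_0=6t$ with
\[
|\ip{\xi}{T_w\phi}|\ge(\kappa/C)^{2t}D^{-1/2}|\ip{\xi}{v}|\,\|\phi\| .
\]
It has probability at least $q^{6t}$. This gives (\ref{R2}) and (\ref{logP}). \qed
\end{pf}

We can now prove the two main results. The first needs no gap between singular values.

\begin{thm}\label{thm:spec}
Let $A\ne0$ be any matrix and $0<\omega\le\bar\omega<2$. If $\omega=1$, assume that no two rows are orthogonal. Let $1\le j\le r$ and $0<\delta\le1$. If
\begin{equation}\label{cond}
\eta_j\le c\,\delta^6s_j^{-14}\cL^{-3},
\end{equation}
where $c>0$ depends only on $\bar\omega$, then
\[
(1-\delta)\frac{\omega\sigma_j^2}{\|A\|_F^2}\le\gamma_j\le(1+\delta)\frac{\omega\sigma_j^2}{\|A\|_F^2}.
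\]
\end{thm}
\begin{pf}
Write $s=s_j$. If $\omega=1$, then $s<r$, since $s=r$ would give $\chi\lambda_j\ge r\lambda_j\ge1/2$, contrary to (\ref{cond}). For $t\le s$ we have $S_t\le2s\lambda_j$ and $\beta_t\le2s\eta_j$. Lemma \ref{lem:wedge}(i) gives
\begin{equation}\label{low}
\Gamma_t\ge\omega S_t-\delta\omega\lambda_j/4\qquad(0\le t\le s).
\end{equation}

Call $t$ a \emph{cut} if $t=0$ or $\lambda_{t+1}-\lambda_t\ge\delta\lambda_j/(2s)$. Let $\epsilon=\delta/(8s^2)$. At a cut $1\le t\le s$ we have $\lambda_{t+1}-\lambda_t\ge\epsilon S_t$. The function $\beta\mapsto\beta(s\cL+\log(2/\beta))^3$ is increasing for small $\beta$, so (\ref{cond}) gives
\[
\beta_t\big(t\cL+\log(2/\beta_t)\big)^3\le Cc\log^3(1/c)\,\delta^5s^{-10}.
\]
For small $c$, Lemma \ref{lem:wedge}(ii) applies and yields
\begin{equation}\label{up}
\Gamma_t\le\omega S_t+\delta\omega\lambda_j/4\qquad\text{at every cut }t\le s .
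\end{equation}

Let $t_-<j\le t_+$ be consecutive cuts. Then $t_+\le s$, since otherwise $\lambda_{s+1}\le\lambda_j+\delta\lambda_j/2$, contrary to the definition of $s$. Hence $\lambda_{t_-+1}$ and $\lambda_{t_+}$ are within $\delta\lambda_j/2$ of $\lambda_j$. By (\ref{low}) and (\ref{up}),
\begin{align*}
\gamma_j&\le\gamma_{t_+}=\Gamma_{t_+}-\Gamma_{t_+-1}\le\omega\lambda_{t_+}+\delta\omega\lambda_j/2\le(1+\delta)\omega\lambda_j,\\
\gamma_j&\ge\gamma_{t_-+1}=\Gamma_{t_-+1}-\Gamma_{t_-}\ge\omega\lambda_{t_-+1}-\delta\omega\lambda_j/2\ge(1-\delta)\omega\lambda_j .
\end{align*}
This is the assertion. \qed
\end{pf}

\begin{rmk}
For $m\ge2$ unit rows and fixed $\omega\ne1$, we have $\eta_j\le\omega\sigma_j^2$ and $\cL=O(\log m)$. For bounded $s_j$, it is then enough that $\sigma_j^2$ be a small multiple of $\delta^6/\log^3m$. For an arbitrary matrix, $\eta_j\le\omega$. So all $r$ rates are determined at once if $\omega\le c\delta^6r^{-14}\log^{-3}(e/p)$, whatever the condition number. Applied to $A^T$, the theorem gives the rates of the column iteration.
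\end{rmk}

\begin{rmk}
Some smallness is necessary: a diagonal matrix has $\eta_j=\omega$ and $\gamma_j=\lambda_j\log(1/|1-\omega|)$. The exponents in (\ref{cond}) have not been optimized. We do not know whether the dependence on $s_j$ and $p$ can be removed.
\end{rmk}

\begin{thm}\label{thm:dir}
For $0<g,\epsilon<1$ there is $c_0=c_0(g,\epsilon,\bar\omega)>0$ with the following property. Let $r\ge2$ and $\sigma_2^2\ge(1+g)\sigma_1^2$. Let $\eta$ and $\cL_*$ be the larger of the values that $\eta_1$ and $\cL$, respectively, take for $A$ and $A^T$. Assume that $\cL_*<\infty$ and $\eta\le c_0\cL_*^{-3}$. Assume also that either $z_0-z_\star$ is nondegenerate for $A^T$, or $z_0=z_\star$ and $x_0-x_\star$ is nondegenerate for $A$. Then, almost surely, the iterates of Algorithm \ref{alg1} satisfy
\begin{equation}\label{rate}
\Big|\limsup_{k\to\infty}\frac1k\log\|x_k-x_\star\|+\omega\lambda_1\Big|\le\epsilon\,\omega\lambda_1
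\end{equation}
and
\begin{equation}\label{dens}
\liminf_{K\to\infty}\frac1K\#\big\{k\le K:\ |\ip{x_k-x_\star}{v_1}|>(1-\epsilon)\|x_k-x_\star\|\big\}\ge1-\epsilon .
\end{equation}
\end{thm}
\begin{pf}
Choose $R$ large in terms of $g,\epsilon,\bar\omega$. Then choose $c_0\le e^{-10R}$ so small that Lemma \ref{lem:wedge}(ii) applies to $A$ and $A^T$ with $t=1$ and accuracy $1/R$. Let $\psi_k=(e_k,\zeta_k)$. Applying that lemma to $\zeta_0$, or to $e_0$ if $\zeta_0=0$, gives almost surely
\begin{equation}\label{joint}
\liminf_{k\to\infty}k^{-1}\log\|\psi_k\|\ge-(1+1/R)\omega\lambda_1 .
\end{equation}
Put $\ell=\lceil R/(\omega\lambda_1)\rceil$, and note that $\omega\lambda_1\le\eta$.

\emph{Step 1: fluctuations.} We claim that, from any initial state with $\|\psi_0\|=1$,
\begin{equation}\label{fluc}
\sum_{k\le\ell}\E\|\psi_k-\E\psi_k\|^2\le C\eta\ell .
\end{equation}
Let $B=I-\omega M$. Suppose that $f_0=0$ and $f_k=Bf_{k-1}+d_k$, where $d_k$ is $-\omega\alpha_ka_{i_k}$ minus its conditional mean, for scalars $\alpha_k$. Since $\sum_{l\ge0}B^{2l}\preceq C\omega^{-1}M^{-1}$, orthogonality of the increments gives
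\begin{equation}\label{resp}
\sum_{k\le\ell}\E\|f_k\|^2\le C\chi\,\omega\sum_{k\le\ell}\E\alpha_k^2 .
\end{equation}
The sequence $\zeta_k-\E\zeta_k$ has this form for $A^T$, with $\omega(2-\omega)\sum_k\alpha_k^2\le\|\zeta_0\|^2$. This proves the part of (\ref{fluc}) that concerns $\zeta_k$.

For $e_k$ take $\alpha_k=\ip{a_{i_k}}{e_{k-1}+y_k}$, and condition also on the $k$th column. By (\ref{err}),
\[
\|e_k\|^2\le\|e_{k-1}\|^2-c\,\omega\alpha_k^2+C\omega\ip{a_{i_k}}{y_k}^2,\qquad \E\ip{a_{i_k}}{y_k}^2\le\lambda_1 .
\]
Thus $\omega\sum_{k\le\ell}\E\alpha_k^2\le CR$, and (\ref{resp}) is at most $C\eta\ell$. The remainder $e_k-\E e_k-f_k$ has $j$th coordinate equal to the convolution of $\ip{\zeta_k-\E\zeta_k}{u_j}$ with $-\omega\sqrt{\lambda_1\lambda_j}(1-\omega\lambda_j)^k$. The absolute values of this kernel sum to at most $C$, so Young's inequality completes the proof of (\ref{fluc}).

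\emph{Step 2: most windows are good.} By (\ref{fluc}), we can choose $k_*\in[\ell/2,\ell]$, depending on $\psi_0$, with $\E\|\psi_{k_*}-\E\psi_{k_*}\|^2\le C\eta$. Call the steps $1,\dots,k_*$ a window, and define later windows in the same way from the normalized current state. A window is \emph{good} if its normalized initial state satisfies
\[
\varrho:=|\ip{e_0}{v_1}|+|\ip{\zeta_0}{u_1}|\ge e^{-\sqrt R}.
\]
Write $\theta=\omega\lambda_1k$. By (\ref{mean}), the part of $\E\psi_k$ belonging to $j=1$ has norm at most $(1+\theta)e^{-\theta}\varrho$. The rest has norm at most $C(1+\theta)e^{-(1+g)\theta}$. Here we use that $(1+z)e^{-z}$ decreases for $z\ge0$, and that $|1-\omega\lambda_j|\le\bar\omega-1$ when $\omega\lambda_j>1$. Hence
\[
\E\|\psi_{k_*}\|\le C_3Re^{-\omega\lambda_1k_*},
\]
with an additional factor $e^{-\sqrt R}$ if the window is not good.

Let the $J$th window end at time $k_J$, and let $J'$ count the windows up to then that are not good. The process
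\[
\|\psi_{k_J}\|\,e^{\omega\lambda_1k_J}(C_3R)^{-J}e^{\sqrt RJ'}
\]
is a nonnegative supermartingale, so it is almost surely bounded. We have $JR/2\le\omega\lambda_1k_J\le J(R+1)$, and the norm grows by a bounded factor within a window. With (\ref{joint}), it follows that
\begin{equation}\label{bad}
\limsup_{k\to\infty}\frac{\log\|\psi_k\|}k\le-\Big(1-\frac{C\log R}R\Big)\omega\lambda_1,\qquad
\limsup_{J\to\infty}\frac{J'}J\le\frac{C\log R}{\sqrt R}.
\end{equation}

\emph{Step 3: alignment in a good window.} The set of $\theta\in[0,R+1]$ with
\[
|\ip{e_0}{v_1}-\theta\ip{\zeta_0}{u_1}|\le\varrho/(4R)
\]
has diameter less than $1$. Otherwise $|\ip{\zeta_0}{u_1}|\le\varrho/(2R)$ and $|\ip{e_0}{v_1}|\le(2R+3)\varrho/(4R)$, contrary to the definition of $\varrho$.

Discard the steps with $\theta$ in this set, those with $\theta<2\sqrt R/g$, and those with $\|\psi_k-\E\psi_k\|>e^{-2R}$. By (\ref{fluc}), the expected number of discarded steps is at most $C\ell/(g\sqrt R)$. At all other steps, (\ref{mean}) gives
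\[
|\ip{e_k}{v_1}|\ge\frac{e^{-\theta-\sqrt R}}{9R},\qquad
\|e_k-\ip{e_k}{v_1}v_1\|\le CRe^{-\theta-2\sqrt R}.
\]
For large $R$, these steps are counted in (\ref{dens}), and at them $\|e_k\|$ is at least $e^{-2R}$ times the norm of the state at the start of the window. By (\ref{bad}) and the strong law for bounded martingale differences, they almost surely have lower density at least $1-C(\log R+1/g)/\sqrt R$. This proves (\ref{dens}). In particular there are infinitely many such steps, so (\ref{joint}) and (\ref{bad}) give (\ref{rate}). \qed
\end{pf}

\begin{rmk}
Theorem \ref{thm:dir} places no restriction on the shape of $A$, and allows rank deficiency and inconsistency. For the usual start $z_0=b$, nondegeneracy means that $\ip{x_\star}{v_1}\ne0$ and, if $\omega=1$, that $Ax_\star$ is not parallel to a column. For $\omega=1$, under the hypotheses of the theorem, the squared error of a run decays with exponent close to $2\lambda_1$. This is about twice the exponent in the bound $\E\|x_k-x_\star\|^2=O(k(1-\lambda_1)^k)$ of \cite{Du}.
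\end{rmk}

\begin{rmk}
In general (\ref{dens}) cannot be replaced by convergence of the direction to $\pm v_1$. Take $z_0=z_\star$. Every row is used infinitely often, so convergence would force $(I-\omega a_ia_i^T)v_1$ to be a multiple of $v_1$ for every $i$. Each row would then be parallel or orthogonal to $v_1$.
\end{rmk}

\section{An example}\label{sec4}
We show that the dependence on $\kappa$ cannot be dropped, even when $\eta_1$ is exponentially small compared with $\log(1/p)$. The example uses the finite termination of pairwise averaging on a hypercube; see \cite{SLJJ}.

Let $d\ge2$ and index the columns by $\{0,1\}^d$. For each edge in direction $l$, let $A$ have a row with entries $w_l$ and $-w_l$ at the two endpoints and zeros elsewhere. Take $w_1^2=2^{-d}$ and $w_2=\dots=w_d=1$. The right singular vectors are the normalized nonconstant characters of the cube. The squared singular values are $2\sum_{l\in F}w_l^2$ for nonempty $F\subset\{1,\dots,d\}$. Hence $\sigma_1^2=2^{1-d}$, $\sigma_2^2=2$, $s_1=1$ and $\log(1/p)=O(d)$. Moreover,
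\[
\chi\lambda_1\le\max_i\ip{a_i}{v_1}^2+\sigma_1^2/\sigma_2^2=3\cdot2^{-d}.
\]
For every fixed $\omega\in(0,2)$ other than $1$, Theorem \ref{thm:spec} gives $\gamma_1/(\omega\lambda_1)\to1$ as $d\to\infty$.

For $\omega=1$, a row step replaces two coordinates by their average. Using all edges in direction $1$, then all edges in direction $2$, and so on, maps every vector to a constant vector. This product is zero on $\cR(A^T)$, and its word almost surely occurs. So the RK method terminates and $\gamma_1=\infty$.

Finally, fix $d$, and let $w$ be this word and $p_w>0$ its probability. For any $\omega$, submultiplicativity over blocks of length $|w|$ gives
\[
\gamma_1\ge\frac{p_w}{|w|}\log\frac1{\|T_w\|},
\]
where $T_w$ is the product of the row steps on $\cR(A^T)$. The right side tends to infinity as $\omega\to1$. It also tends to infinity for $\omega=1$ along matrices that approach $A$, have the same row space, and have no orthogonal rows. Both cases in the definition of $\kappa$ therefore reflect a real obstruction.

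\end{document}
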